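\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, citecolor=red, linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathrm d}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\interior}{int}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{The weighted entropic barrier is $\frac{n+q\nu}{1+q}$-self-concordant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
S.\ Chewi proved that the entropic barrier of a convex body $K\subseteq\R^n$
is $n$-self-concordant. We show that this is the case $q=0$ of a sharp bound
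which can be far smaller than $n$. If the uniform measure is weighted by
$\exp(-q\phi)$, where $\phi$ is a $\nu$-self-concordant barrier, then the
resulting entropic barrier, divided by $1+q$, has parameter $(n+q\nu)/(1+q)$.
Weighted entropic barriers thus approach the optimal parameter of each
individual body. We also join the entropic barrier to the universal barrier by
a path of $n$-self-concordant barriers, which passes through half the logarithm
of the Bergman kernel of the tube over $K$. Both results come from a sharp third
moment inequality for measures with self-concordant potentials.
\end{abstract}

\section{Introduction}

Fix a convex body $K\subseteq\R^n$. A \emph{$\nu$-self-concordant barrier} for
$K$ is a $\mathcal C^3$ function $\phi:\interior K\to\R$ which has positive
definite Hessian, tends to $+\infty$ at $\partial K$, and satisfies
\begin{align*}
    |\nabla^3\phi(x)[h,h,h]| \le 2\,\ip{h}{\nabla^2\phi(x)\,h}^{3/2}\,,
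    \qquad
    \ip{\nabla\phi(x)}{h}^2 \le \nu\,\ip{h}{\nabla^2\phi(x)\,h}
\end{align*}
for all $x\in\interior K$ and $h\in\R^n$. The \emph{entropic barrier} of
S.\ Bubeck and R.\ Eldan~\cite{BE} is the Fenchel conjugate
$f^\star(x):=\sup_{\theta}\{\ip{\theta}{x}-f(\theta)\}$ of
\begin{align*}
    f(\theta):=\ln\int_K\exp{\ip{\theta}{x}}\,\D x\,.
\end{align*}
They bounded its parameter by $(1+o(1))\,n$, and S.\ Chewi removed the error
term.

\begin{thm}[{\cite[Theorem 2]{Che}}]\label{thm:chewi}
    The function $f^\star$ is an $n$-self-concordant barrier for $K$.
\end{thm}

The parameter controls the iteration count of interior-point
methods~\cite{NN}, and on the cube or the simplex it cannot be less than
$n$~\cite[Proposition 2.3.6]{NN}. The value $n$ is also achieved by the
canonical barrier on cones, as shown by R.\ Hildebrand and
D.\ Fox~\cite{Hil,Fox}, and by the \emph{universal barrier}
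$x\mapsto\ln\vol((K-x)^\circ)$ of Y.\ Nesterov and A.\ Nemirovskii, as shown by
Y.\ Lee and M.\ Yue~\cite{LY}. Many bodies, however, have barriers with much
smaller parameter, and the entropic barrier can miss this entirely. We will see
a body with a $3$-self-concordant barrier on which no multiple of $f^\star$ has
parameter below $n$.

One may try to repair this by changing the measure. The closest result in this
direction is due to M.\ Pafis~\cite[Theorem 3.2]{Paf}: if the uniform measure
is replaced by an $s$-concave measure, $0<s\le1/n$, then the same construction
gives a $1/s$-self-concordant barrier. This extends Theorem~\ref{thm:chewi},
but the bound is never less than $n$.

We show that suitable weights do lower the parameter. Given a barrier $\phi$
and a number $q\ge0$, put
\begin{align*}
    f_q(\theta):=\ln\int_{\interior K}
    \exp\bigl(\ip{\theta}{x}-q\phi(x)\bigr)\,\D x\,,
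\end{align*}
and call $f_q^\star/(1+q)$ the \emph{weighted entropic barrier}.

\begin{thm}\label{thm:main}
    Let $\phi$ be a $\nu$-self-concordant barrier for a convex body
    $K\subseteq\R^n$, and let $q\ge0$. Then $f_q^\star/(1+q)$ is a
    self-concordant barrier for $K$ with parameter
    \begin{align*}
        \nu_q:=\frac{n+q\nu}{1+q}\,.
    \end{align*}
\end{thm}

Theorem~\ref{thm:chewi} is the case $q=0$. The measure
$\exp(-q\phi)\,\D x$ is $1/(n+q\nu)$-concave, so the result of~\cite{Paf} gives
the parameter $n+q\nu$, on which we gain the factor $1+q$. Whenever $\nu<n$, we
have $\nu_q<n$ for every $q>0$. The choice $q=n$ already gives $\nu_q<\nu+1$,
and $\nu_q\to\nu$ as $q\to\infty$. Since $\nu_q$ lies between $\nu$ and $n$,
the theorem does not improve on a barrier $\phi$ which is already better than
$n$. It says that the entropic construction, in which the inverse Hessian at
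$x$ is a fixed multiple of the covariance of a log-concave law on $K$ with mean
$x$, comes arbitrarily close to the optimal parameter of \emph{every} body.

The bound is exact, even if we allow a different normalization.

\begin{prop}\label{prop:sharp}
    For every $n\ge3$ and every real $\nu\ge3$, there are a convex body
    $K\subseteq\R^n$ and a $\nu$-self-concordant barrier $\phi$ for $K$ with
    the following property. If $q\ge0$, $c>0$, and $cf_q^\star$ is a
    $\nu'$-self-concordant barrier, then $c\ge1/(1+q)$ and $\nu'\ge\nu_q$.
\end{prop}

Taking $\nu=3$ gives the example promised above. On it, the best parameter of a
multiple of $f^\star$ is $n$, whereas Theorem~\ref{thm:main} with $q=n$ gives a
parameter less than $4$.

The weighted entropic barrier is obtained by a Laplace transform followed by a
conjugation. The same bound holds when these are performed in the other order.

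\begin{thm}\label{thm:dual}
    In the setting of Theorem~\ref{thm:main}, define
    \begin{align*}
        V_q(y):=\sup_{x\in\interior K}\{\ip{y}{x}-q\phi(x)\}\,,
        \qquad
        u_q(x):=\ln\int_{\R^n}\exp\bigl(\ip{x}{y}-V_q(y)\bigr)\,\D y\,.
    \end{align*}
    Then $u_q/(1+q)$ is a $\nu_q$-self-concordant barrier for $K$.
\end{thm}

As $u_0(x)=\ln(n!\vol((K-x)^\circ))$, the case $q=0$ is the theorem
of~\cite{LY}. The choice $\phi=f^\star$ gives a statement with no auxiliary
barrier, which has Theorem~\ref{thm:chewi} and the theorem of~\cite{LY} as its
two endpoints.

\begin{cor}\label{cor:path}
    For every convex body $K\subseteq\R^n$ and every $0<p<\infty$,
    \begin{align*}
        F_p(x):=\frac{p}{1+p}\,\ln\int_{\R^n}
        \exp\Bigl(\ip{x}{y}-\frac{f(py)}{p}\Bigr)\,\D y
    \end{align*}
    is an $n$-self-concordant barrier for $K$. Pointwise on $\interior K$, we
    have $F_p\to f^\star$ as $p\searrow0$, and $F_p\to u_0$ as $p\to\infty$.
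\end{cor}

Up to a constant factor, this integral is the volume of the $L^p$-polar of
$K-x$, a body introduced by B.\ Berndtsson, V.\ Mastrantonis, and
Y.\ Rubinstein~\cite{BMR}. For $p=1$ it equals $(4\pi)^n$ times the Bergman
kernel of $\R^n+\mathrm i\interior K$ at $(\mathrm ix,\mathrm ix)$;
see~\cite[(1.4)]{BMR}. Hence half the logarithm of this kernel is an
$n$-self-concordant barrier.

The difficulty in these results is to justify the division by $1+q$, because
dividing a function by a constant larger than one makes the third derivative
condition harder to satisfy. Write
$\sk Y:=\E[(Y-\E Y)^3]/(\var Y)^{3/2}$. The self-concordance of $f^\star$ rests
on the inequality~\cite[Lemma 2]{BE}
\begin{align}\label{eq:BE}
    |\sk Y|\le2\qquad\text{whenever $Y$ has a log-concave density on $\R$}\,.
\end{align}
Dimension-free Hilbert--Schmidt versions of~\eqref{eq:BE} were found
recently~\cite{Let,Biz}, following~\cite{CK}. By the computation
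in~\cite{LLV}, they control $\nabla^3f^\star$ in a stronger norm. But no bound
for general log-concave measures can lower the constant in~\eqref{eq:BE}, which
is attained by the exponential distribution.

For $q>0$, let $\SC(q)$ be the class of $\mathcal C^3$ functions $W$, each
defined on a non-empty open convex set $\Omega\subseteq\R^n$, such that
$\nabla^2W\succ0$, $W\to+\infty$ at every point of $\partial\Omega$, and
\begin{align*}
    |\nabla^3W(x)[h,h,h]|\le\frac{2}{\sqrt q}\,
    \ip{h}{\nabla^2W(x)\,h}^{3/2}\,,
    \qquad\text{for all}~x\in\Omega\,,\;h\in\R^n\,.
\end{align*}
We set $W=+\infty$ outside $\Omega$. Our main tool says that the logarithmic
Laplace transform improves $q$ to $1+q$.

\begin{thm}\label{thm:skew}
    Let $q>0$ and $W\in\SC(q)$, and suppose that $\exp(-W)$ is integrable.
    If $X\sim\mu\propto\exp(-W)$, then
    \begin{align*}
        |\sk\ip{h}{X}|\le\frac{2}{\sqrt{1+q}}\,,
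        \qquad\text{for all}~h\ne0\,.
    \end{align*}
\end{thm}

Equality holds in every dimension for $W(x)=\sum_i(x_i-q\ln x_i)$ and $h=e_1$,
that is, for the gamma distribution of shape $1+q$.

Section~\ref{scn:barriers} deduces Theorems~\ref{thm:main} and~\ref{thm:dual}
and Corollary~\ref{cor:path} from Theorem~\ref{thm:skew}.
Section~\ref{scn:skew} proves Theorem~\ref{thm:skew}, first on the line and
then in general by a maximum principle. Section~\ref{scn:example} constructs
the example in Proposition~\ref{prop:sharp}.

\section{From the weighted barriers to the third moment inequality}
\label{scn:barriers}

We use three standard facts.
\begin{enumerate}
    \item[(a)] If $W\in\SC(q)$ and $c>0$, then $cW\in\SC(cq)$. The class
    $\SC(q)$ is preserved by adding a convex polynomial of degree at most two,
    and by composing with an injective affine map whose range meets the domain.
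    These follow directly from the definition.
    \item[(b)] If $W\in\SC(q)$ has domain $\Omega$, then $W^\star$ is finite
    exactly on the open convex set $\nabla W(\Omega)$, and
    $W^\star\in\SC(q)$~\cite[Theorem 2.4.1]{NN}. Moreover $W^{\star\star}=W$,
    $\nabla W^\star=(\nabla W)^{-1}$, and
    $\nabla^2W^\star(\nabla W(x))=[\nabla^2W(x)]^{-1}$.
    \item[(c)] Marginals of log-concave functions are log-concave~\cite{Pre}.
    Also, log-concave probability densities have moments of all orders.
\end{enumerate}

For convex $W$, let
$\Lambda_W(\theta):=\ln\int\exp(\ip{\theta}{x}-W(x))\,\D x$. On an open set
where it is finite, $\Lambda_W$ is smooth, and its first three derivatives
along $h$ are the mean, variance, and third central moment of $\ip{h}{X}$,
where $X$ has density proportional to $\exp(\ip{\theta}{\cdot}-W)$. In
particular, $\nabla^2\Lambda_W\succ0$. If $W\in\SC(q)$, then
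Theorem~\ref{thm:skew} applied to $W-\ip{\theta}{\cdot}$ gives
\begin{align}\label{eq:gain}
    |\nabla^3\Lambda_W(\theta)[h,h,h]|
    \le\frac{2}{\sqrt{1+q}}\,\ip{h}{\nabla^2\Lambda_W(\theta)\,h}^{3/2}\,.
\end{align}
By~\eqref{eq:BE} and (c), this holds with $q=0$ for every convex $W$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Since $\phi$ is bounded below, $f_q$ is finite on $\R^n$. For $q>0$ we have
    $q\phi\in\SC(q)$, so~\eqref{eq:gain} shows that $f_q\in\SC(1+q)$ for all
    $q\ge0$. By (a) and (b), $F:=f_q^\star/(1+q)$ belongs to $\SC(1)$.

    The domain $\nabla f_q(\R^n)$ of $F$ consists of means of densities on $K$,
    so it lies in $\interior K$. Conversely, let $x\in\interior K$ and choose
    $r>0$ so that the closed ball $B(x,3r)$ lies in $\interior K$. Integrating
    only over $B(x+2r\theta/\norm\theta,r)$ gives
    \begin{align}\label{eq:coercive}
        f_q(\theta)-\ip{\theta}{x}\ge r\,\norm\theta-C\,,
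    \end{align}
    with $C$ independent of $\theta$. Thus $F(x)<\infty$, and the domain of $F$
    is $\interior K$.

    At $x=\nabla f_q(\theta)$, fact (b) yields
    \begin{align}\label{eq:parameter}
        \ip{\nabla f_q^\star(x)}{[\nabla^2f_q^\star(x)]^{-1}\,
        \nabla f_q^\star(x)}
        =\ip{\theta}{\nabla^2f_q(\theta)\,\theta}\,.
    \end{align}
    It remains to bound this by $n+q\nu$. This step is known: we follow the
    argument of~\cite{FMW} and~\cite[Theorem 3.2]{Paf}. The gradient inequality
    for $\phi$ says that $w:=\exp(-\phi/\nu)$ is concave on $\interior K$.
    Hence $(t,z)\mapsto t\,w(z/t)$ is concave on the convex cone
    $\{t>0,\;z\in t\interior K\}$. The substitution $z=tx$ gives
    \begin{align*}
        t^{n+q\nu}\exp f_q(t\theta)
        =\int_{t\interior K}\bigl(t\,w(z/t)\bigr)^{q\nu}
        \exp{\ip{\theta}{z}}\,\D z\,.
    \end{align*}
    By (c), $t\mapsto(n+q\nu)\ln t+f_q(t\theta)$ is concave. Its second
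    derivative at $t=1$ is
    $\ip{\theta}{\nabla^2f_q(\theta)\,\theta}-(n+q\nu)$, which is therefore
    non-positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
    The function $V_q$ is finite, convex, and Lipschitz, since $K$ is bounded
    and $\phi$ is bounded below. If the closed ball $B(x,r)$ lies in
    $\interior K$, then
    \begin{align}\label{eq:dominate}
        V_q(y)-\ip{x}{y}\ge r\,\norm y-q\max_{B(x,r)}|\phi|\,,
    \end{align}
    so $u_q(x)<\infty$. If $x\notin\interior K$, choose $v\ne0$ with
    $\ip{v}{x'-x}\le0$ for all $x'\in K$. Then $y\mapsto V_q(y)-\ip{x}{y}$ is
    non-increasing in the direction $v$, so $u_q(x)=\infty$. By Fatou's lemma,
    $u_q\to\infty$ at $\partial K$. For $q>0$ we have
    $V_q=(q\phi)^\star\in\SC(q)$. Hence~\eqref{eq:gain} shows, for all $q\ge0$,
    that $u_q/(1+q)\in\SC(1)$, with domain $\interior K$.

    Fix $x\in\interior K$, and let $Y$ have density proportional to
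    $\exp(\ip{x}{\cdot}-V_q)$. The gradient inequality that we need reads
    \begin{align}\label{eq:CR}
        (\E\ip{h}{Y})^2\le(n+q\nu)\var\ip{h}{Y}\,.
    \end{align}
    We obtain it as a Cram\'er--Rao inequality for the dilations of $Y$.
    Suppose first that $q>0$. Every $y\in\R^n$ equals $q\nabla\phi(x')$ for
    some $x'\in\interior K$, so
    \begin{align*}
        0\le\ip{y}{\nabla^2V_q(y)\,y}
        =q\,\ip{\nabla\phi(x')}{[\nabla^2\phi(x')]^{-1}\,\nabla\phi(x')}
        \le q\nu\,.
    \end{align*}
    Let $R(y):=\ip{y}{\nabla V_q(y)-x}-n$, and note that
    \begin{align*}
        \ip{y}{\nabla R(y)}=R(y)+n+\ip{y}{\nabla^2V_q(y)\,y}\,.
    \end{align*}
    By the divergence theorem and~\eqref{eq:dominate},
    \begin{align*}
        \E[R(Y)\,g(Y)]=\E\ip{Y}{\nabla g(Y)}
    \end{align*}
    for every $\mathcal C^1$ function $g$ such that $g(y)$ and
    $\ip{y}{\nabla g(y)}$ grow at most linearly. The choices $g=1$, $g=R$, and
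    $g=\ip{h}{\cdot}$ are admissible, and give in turn
    \begin{align*}
        \E R(Y)=0\,,\qquad\E[R(Y)^2]\le n+q\nu\,,\qquad
        \E\ip{h}{Y}=\cov\bigl(R(Y),\ip{h}{Y}\bigr)\,.
    \end{align*}
    The Cauchy--Schwarz inequality proves~\eqref{eq:CR}. Finally, $V_q\to V_0$
    pointwise as $q\searrow0$, so~\eqref{eq:dominate} and dominated convergence
    give~\eqref{eq:CR} for $q=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:path}]
    Apply Theorem~\ref{thm:dual} with $\phi=f^\star$, $\nu=n$, and $q=1/p$.
    Then $V_q(y)=f(py)/p$, $F_p=u_q/(1+q)$, and $\nu_q=n$. The limit as
    $p\to\infty$ follows from the dominated convergence just used. For the
    other limit, the substitution $\theta=py$ gives
    \begin{align*}
        (1+p)\,F_p(x)=\ln\norm{g_x}_{L^{1/p}}-np\ln p\,,
        \qquad g_x(\theta):=\exp\bigl(\ip{\theta}{x}-f(\theta)\bigr)\,.
    \end{align*}
    The continuous function $g_x$ is bounded and integrable
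    by~\eqref{eq:coercive}. Therefore
    $\norm{g_x}_{L^{1/p}}\to\sup g_x=\exp f^\star(x)$ as $p\searrow0$.
\end{proof}

\section{Proof of the third moment inequality}\label{scn:skew}

Fix $q>0$ and write $s_q:=2/\sqrt{1+q}$. Since $h$ may be replaced by $-h$, it
suffices to prove that $\sk\ip{h}{X}\le s_q$.

Call $W\in\SC(q)$ \emph{regular} if its domain is $\R^n$ and
$\alpha I_n\preceq\nabla^2W\preceq\beta I_n$ for some $\alpha,\beta>0$. We may
assume that $W$ is regular. Indeed, replacing $W$ by
$W+\frac\alpha2\norm\cdot^2$ preserves $\SC(q)$, and the moments converge as
$\alpha\searrow0$ by dominated convergence. So suppose that
$\nabla^2W\succeq\alpha I_n$. Then $W^\star$ is finite on $\R^n$, with
$\nabla^2W^\star\preceq\alpha^{-1}I_n$, and by (a) and (b) the function
\begin{align*}
    W_\varepsilon:=\bigl(W^\star+\tfrac\varepsilon2\norm\cdot^2\bigr)^\star
\end{align*}
is a regular member of $\SC(q)$. As $\varepsilon\searrow0$, it increases
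pointwise on $\R^n$ to $W^{\star\star}=W$. The moments again converge, since
$\exp(-W_\varepsilon)\le\exp(-W_1)$ for $\varepsilon\le1$.

\subsection{Proof on the line by comparison with the gamma distribution}

We count the crossings of two densities with matching moments, a classical
method for moment inequalities (see, e.g.,~\cite{KPB}).

\begin{lem}\label{lem:line}
    If $W\in\SC(q)$ is regular on $\R$ and $X$ has density
    $\rho\propto\exp(-W)$, then $\sk X\le s_q$.
\end{lem}

\begin{proof}
    Let $\gamma(t):=t^q\exp(-t)/\Gamma(1+q)$ for $t>0$, and $\gamma(t):=0$
    otherwise. This density has mean and variance $1+q$, and skewness $s_q$.
    After an increasing affine change of variable, $\rho$ has the same mean and
    variance as $\gamma$.

    On $(0,\infty)$, let $G:=\ln(\rho/\gamma)$. Then $G(t)\to+\infty$ as
    $t\searrow0$, and $G(t)\to-\infty$ as $t\to\infty$. The second derivative
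    $G''(t)=q/t^2-W''(t)$ has the sign of
    \begin{align*}
        \ell(t):=W''(t)^{-1/2}-t/\sqrt q\,.
    \end{align*}
    Since $W\in\SC(q)$, we have
    $\ell'=-\frac12\,W'''\,(W'')^{-3/2}-q^{-1/2}\le0$. Also $\ell(0)>0$, and
    $\ell(t)\to-\infty$ as $t\to\infty$. Hence, for some $t_0>0$, the function
    $G$ is convex on $(0,t_0]$ and concave on $[t_0,\infty)$.

    It follows that there are $0<a\le b\le c$ such that
    \begin{align*}
        G\ge0\quad\text{on}~(0,a)\cup(b,c)\,,\qquad
        G\le0\quad\text{on}~(a,b)\cup(c,\infty)\,.
    \end{align*}
    To see this, note that $J_-:=\{0<t\le t_0:G(t)\le0\}$ and
    $J_+:=\{t\ge t_0:G(t)\ge0\}$ are compact intervals, possibly empty. If
    $G(t_0)\le0$, write $J_-=[a,t_0]$ and $J_+=[b,c]$, taking $b=c=t_0$ when
    $J_+$ is empty. If $G(t_0)>0$, write $J_+=[t_0,c]$ and $J_-=[a,b]$, taking
    $a=b=t_0$ when $J_-$ is empty.

    As $\rho>\gamma$ on $(-\infty,0]$, we conclude that
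    \begin{align*}
        (t-a)\,(t-b)\,(t-c)\,\bigl(\rho(t)-\gamma(t)\bigr)\le0\,,
        \qquad\text{for all}~t\in\R\,.
    \end{align*}
    The moments of orders $0,1,2$ agree, so integration gives
    $\int t^3\rho\le\int t^3\gamma$, which is the claim.
\end{proof}

\subsection{Proof in higher dimensions by a maximum principle}

The usual localization lemma~\cite{LS} does not suit this problem. It restricts
the density to a segment, and a truncated density may have skewness arbitrarily
close to $2$, however large $q$ is. We localize with Gaussian factors instead,
since these preserve $\SC(q)$. Such factors come from R.\ Eldan's stochastic
localization~\cite{Eld}, and the idea of localizing only in directions which
preserve a given expectation is also known; see~\cite{EKZ}
and~\cite[Section 4.2]{KV}. Here we must preserve two quantities, a mean and a
variance, which would ordinarily stop the localization in dimension two. The key
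observation is that, in a direction of maximal skewness, the first constraint
implies the second.

Let $n\ge2$ and let $W\in\SC(q)$ be regular, with constants $\alpha,\beta$.
For $y\in\R^n$ and a symmetric matrix $A\succeq0$, define the probability
density
\begin{align*}
    \mu_{y,A}(x)\propto\exp\Bigl(-W(x)+\ip{y}{x}-\frac12\,\ip{x}{Ax}\Bigr)\,.
\end{align*}
Fix $\delta>0$. For a unit vector $h$ and $X\sim\mu_{y,A}$, set
\begin{align*}
    P(y,A)&:=2\E[\norm X^2]-\norm{\E X}^2\,,\\
    \Phi(y,A,h)&:=\sk\ip{h}{X}-\delta P(y,A)\,.
\end{align*}
Note that $P(y,A)\ge\E[\norm X^2]$. The function $\Phi$ is continuous by
dominated convergence, and $\Phi\le2$ by~\eqref{eq:BE}.

\begin{lem}\label{lem:no_max}
    The function $\Phi$ does not attain its supremum.
\end{lem}

\begin{proof}
    Suppose that $(y,A,h)$ is a maximizer, and let $X\sim\mu_{y,A}$ have mean
    $m$ and covariance $\Sigma\succ0$. As $n\ge2$, there is $e\ne0$ with
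    $\ip{e}{\Sigma h}=0$. Put
    \begin{align*}
        Y:=\ip{h}{X-m}\,,\qquad Z:=\ip{e}{X-m}\,,\qquad\sigma^2:=\E[Y^2]\,,
    \end{align*}
    so that $\E Z=\E[YZ]=0$. The penalty does not depend on $h$, and skewness
    is invariant under positive scaling. Hence $\tau\mapsto\sk(Y+\tau Z)$ is
    maximal at $\tau=0$. Its derivative there is $3\E[Y^2Z]/\sigma^3$, and so
    \begin{align}\label{eq:orthogonal}
        \E Z=\E[YZ]=\E[Y^2Z]=0\,.
    \end{align}

    For $t\in\R$, reweight the law of $X$ by $\exp(tZ-t^2Z^2/2)$ and normalize.
    The result is $\mu_{y_t,A_t}$, where
    \begin{align*}
        y_t:=y+(t+t^2\,\ip{e}{m})\,e\,,\qquad
        A_t:=A+t^2\,ee^{\mathsf T}\succeq0\,.
    \end{align*}
    Write $\E_t$ for the corresponding expectation. The function
    $u\mapsto\exp(u-u^2/2)$ has a bounded third derivative on $\R$, and its
    second derivative vanishes at $0$. Thus
    $|\exp(u-u^2/2)-1-u|\le C\,|u|^3$ for all $u$. Since $\E Z=0$, every
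    polynomial $g$ satisfies
    \begin{align*}
        \E_tg(X)=\E g(X)+t\E[g(X)\,Z]+O(|t|^3)\,,\qquad\text{as}~t\to0\,.
    \end{align*}
    By~\eqref{eq:orthogonal}, $\E_tY=O(|t|^3)$ and
    $\E_t[Y^2]=\sigma^2+O(|t|^3)$. The skewness of $Y$ under $\E_t$ is
    therefore
    \begin{align*}
        \frac{\E[Y^3]+t\E[Y^3Z]}{\sigma^3}+O(|t|^3)\,,
    \end{align*}
    which has no term of order $t^2$. On the other hand,
    $\E_tX=m+t\,\Sigma e+O(|t|^3)$, so for some constant $c$,
    \begin{align*}
        P(y_t,A_t)=P(y,A)+ct-t^2\,\norm{\Sigma e}^2+O(|t|^3)\,.
    \end{align*}
    Consequently,
    \begin{align*}
        \Phi(y_t,A_t,h)+\Phi(y_{-t},A_{-t},h)-2\Phi(y,A,h)
        =2\delta t^2\,\norm{\Sigma e}^2+O(|t|^3)\,.
    \end{align*}
    This is positive for small $t\ne0$, contradicting maximality.
\end{proof}

We next examine what happens when the matrix $A$ escapes to infinity.

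\begin{lem}\label{lem:collapse}
    Assume that Theorem~\ref{thm:skew} holds in dimensions less than $n$. Let
    $X_k\sim\mu_{y_k,A_k}$, where $\sup_k\E[\norm{X_k}^2]<\infty$ and
    $\norm{A_k}_{\rm op}\to\infty$. Then, for any unit vectors $h_k$,
    \begin{align*}
        \liminf_{k\to\infty}\,\sk\ip{h_k}{X_k}\le s_q\,.
    \end{align*}
\end{lem}

\begin{proof}
    Let $z_k$ be the minimizer of
    $H_k(x):=W(x)-\ip{y_k}{x}+\frac12\,\ip{x}{A_kx}$. Strong convexity and
    integration by parts give
    \begin{align*}
        \alpha\E[\norm{X_k-z_k}^2]\le\E\ip{\nabla H_k(X_k)}{X_k-z_k}=n\,,
    \end{align*}
    so the sequence $(z_k)$ is bounded. Let $B_k:=(I_n+A_k)^{-1/2}$ and
    $v_k:=B_kh_k/\norm{B_kh_k}$. Passing to a subsequence, we may assume that
    $z_k\to z$, $v_k\to v$, and $B_k\to B$. Here $\norm v=1$, the matrix $B$ is
    symmetric with $0\preceq B\preceq I_n$, and $B$ is singular because
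    $\norm{A_k}_{\rm op}\to\infty$.

    Put $U_k:=B_k^{-1}(X_k-z_k)$, so that
    $\sk\ip{h_k}{X_k}=\sk\ip{v_k}{U_k}$. Write
    $D_W(x,z):=W(x)-W(z)-\ip{\nabla W(z)}{x-z}$. Since $\nabla H_k(z_k)=0$ and
    $B_kA_kB_k=I_n-B_k^2$, the density of $U_k$ is proportional to
    $\exp(-Q_k)$, where
    \begin{align*}
        Q_k(u):=D_W(z_k+B_ku,z_k)+\frac12\,\ip{u}{(I_n-B_k^2)\,u}
        \ge\frac{\min\{\alpha,1\}}{2}\,\norm u^2\,.
    \end{align*}
    These functions converge pointwise to
    \begin{align*}
        Q(u):=D_W(z+Bu,z)+\frac12\,\ip{u}{(I_n-B^2)\,u}\,.
    \end{align*}
    By dominated convergence, $\sk\ip{v_k}{U_k}\to\sk\ip{v}{U}$, where $U$ has
    density proportional to $\exp(-Q)$.

    Decompose vectors as $u=u'+u''$, with $u'\in(\ker B)^\perp$ and
    $u''\in\ker B$. Then $Q(u)=Q(u')+\frac12\norm{u''}^2$. Thus $U'$ and $U''$
    are independent, and $U''$ is Gaussian. If $v'=0$, then
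    $\sk\ip{v}{U}=0$ and we are done. Otherwise, $(\ker B)^\perp$ has dimension
    between $1$ and $n-1$. The matrix $B$ is injective on this subspace, so the
    restriction of $Q$ to it belongs to $\SC(q)$ by (a). Variances and third
    central moments add over independent summands, so the hypothesis gives
    \begin{align*}
        \E[\ip{v}{U-\E U}^3]&=\E[\ip{v'}{U'-\E U'}^3]\\
        &\le s_q\,(\var\ip{v'}{U'})^{3/2}
        \le s_q\,(\var\ip{v}{U})^{3/2}\,.\qedhere
    \end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
    We induct on $n$, assuming as we may that $W$ is regular.
    Lemma~\ref{lem:line} is the case $n=1$. Let $n\ge2$, and take a sequence
    $(y_k,A_k,h_k)$ along which $\Phi$ tends to its supremum. For
    $X_k\sim\mu_{y_k,A_k}$, inequality~\eqref{eq:BE} gives
    \begin{align*}
        \delta\E[\norm{X_k}^2]\le\delta P(y_k,A_k)\le2-\Phi(y_k,A_k,h_k)\,,
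    \end{align*}
    so the second moments are bounded.

    Suppose that $(A_k)$ has a bounded subsequence. Integration by parts gives
    $y_k=\E[\nabla W(X_k)+A_kX_k]$, and $\nabla W$ is Lipschitz, so $(y_k)$ is
    bounded along this subsequence too. Any limit point of it maximizes $\Phi$,
    contrary to Lemma~\ref{lem:no_max}.

    Hence $\norm{A_k}_{\rm op}\to\infty$. Since $P\ge0$,
    Lemma~\ref{lem:collapse} yields $\sup\Phi\le s_q$. In particular, for
    $X\sim\mu=\mu_{0,0}$ and every unit vector $h$,
    \begin{align*}
        \sk\ip{h}{X}\le s_q+\delta P(0,0)\,.
    \end{align*}
    As $\delta>0$ was arbitrary, the theorem follows.
\end{proof}

\section{A sharp example}\label{scn:example}

We first recall how the barrier inequalities are checked for polynomials with
real roots. Let $\pi$ be a polynomial of degree $d$ which is positive in the
interior of a convex body and vanishes on its boundary. Suppose that for every
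interior point $x$ and every $h\ne0$,
\begin{align*}
    \pi(x+\tau h)=\pi(x)\prod_{i=1}^d(1+\lambda_i\tau)\,,
    \qquad\text{with}~\lambda_1,\dotsc,\lambda_d\in\R\,.
\end{align*}
The first three derivatives of $-\ln\pi$ along $h$ are $-\sum_i\lambda_i$,
$\sum_i\lambda_i^2$, and $-2\sum_i\lambda_i^3$, so the third derivative
condition holds. The line meets the boundary on both sides of $x$, so some
$\lambda_i$ is positive and another is negative. At most $d-1$ of them share a
sign, whence $(\sum_i\lambda_i)^2\le(d-1)\sum_i\lambda_i^2$. Thus $-\ln\pi$ is
a $(d-1)$-self-concordant barrier.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
    Let $a:=(\nu-1)/2\ge1$, and consider the product of a segment and a
    truncated cone,
    \begin{align*}
        K&:=\{(s,t,z)\in\R\times\R\times\R^{n-2}:
        0\le s\le1\,,\;\norm z\le t\le1\}\,,\\
        \phi(s,t,z)&:=-\ln\bigl(s\,(1-s)\bigr)
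        -a\ln\bigl((t^2-\norm z^2)\,(1-t)\bigr)\,.
    \end{align*}
    The preceding computation applies to the two factors, with $d=2$ and $d=3$.
    (The roots of $t^2-\norm z^2$ along a line through the interior are real by
    the reverse Cauchy--Schwarz inequality for this form.) Multiplying a
    barrier by $a\ge1$ multiplies its parameter by $a$, and parameters add over
    products. So $\phi$ is a self-concordant barrier with parameter $1+2a=\nu$.

    For $r>0$, let $\theta_r:=(-r,-r,0)$, and let $(S,T,Z)$ have density
    proportional to $\exp(\ip{\theta_r}{\cdot}-q\phi)$ on $\interior K$. Then
    $S$ and $T$ are independent, with densities on $(0,1)$ proportional to
    \begin{align*}
        s^q\,(1-s)^q\exp(-rs)\qquad\text{and}\qquad
        t^{n-2+2aq}\,(1-t)^{aq}\exp(-rt)\,.
    \end{align*}
    By dominated convergence, as $r\to\infty$ the moments of $rS$ and $rT$ tend
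    to those of gamma variables with unit scale and shapes $1+q$ and $n-1+2aq$,
    respectively. Therefore
    \begin{align}\label{eq:limits}
        \sk S\to\frac{2}{\sqrt{1+q}}\,,\qquad
        \ip{\theta_r}{\nabla^2f_q(\theta_r)\,\theta_r}
        =\var(rS+rT)\to n+q\nu\,.
    \end{align}

    Suppose that $cf_q^\star$ is a $\nu'$-self-concordant barrier. By (a) and
    (b), $f_q\in\SC(1/c)$. Evaluating its derivatives at $\theta_r$ along $e_1$
    gives $\sk S\le2\sqrt c$, so the first limit in~\eqref{eq:limits} forces
    $c\ge1/(1+q)$. The second limit and~\eqref{eq:parameter} then give
    $\nu'\ge c\,(n+q\nu)\ge\nu_q$.
\end{proof}

\end{document}
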